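# The Exact Worst-Case Autocorrelation Gap for Extracting a Periodic Source Among Many Interferers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Extraction algorithms based on temporal structure need a delay at which the desired source is the most autocorrelated one. We ask whether such a delay exists and how large a gap it can guarantee. The sources are uncorrelated and stationary, and their statistics are exact. Among desired sources whose spectrum consists of finitely many lines and a density, only the periodic ones are sure to have a suitable delay. For a periodic source and $n$ interferers with no spectral line at its harmonics, the worst-case gap at the best delay is, for all large $n$, exactly**

$$1-\cos\frac{2\pi}{W}\sim\frac{\pi^2e^{-2\gamma}}{2(n\log\log n)^2},$$

**where $W$ is the largest $q$ with $\varphi(q)/2+\omega(q)\le n$. For large $n$, this extends the lonely rabbit theorem of Cusick and Schark from points to probability measures. Under a spectral separation condition, most prime multiples of the period in a polynomial range attain this order. Averaging $L\ge2$ delays changes the order to $n^{-2/L}$.**

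## I. Introduction

Blind source extraction recovers one signal of interest from linear mixtures without separating all the others. It relies on prior information about that signal, and temporal structure is often the easiest kind to obtain. Barros and Cichocki [1] used the autocorrelation at one delay. Shi and Zhang [2] introduced generalized autocorrelations. Wan, Yang and Yan [3] removed the normalization step and proved that their algorithm converges to the source that is most autocorrelated at the chosen delay.

The analysis in [3] assumes that the desired source wins at some delay. Whether it does, and by how much, is left open. Both points matter, because the convergence rate is proportional to the winning gap. Earlier work on delays includes identifiability conditions [4], averaging over multiples of a period [5], and blind selection of delays for periodic signals [6]. We know of no worst-case bound for this gap.

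The closest result comes from number theory. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, $\varphi$ Euler's function, and $\omega(q)$ the number of distinct prime factors of $q$. Cusick [7] conjectured and Schark [8] proved that

$$\inf_{f_1,\dots,f_n\notin\mathbb Z}\ \sup_{k\ge1}\ \min_j\langle kf_j\rangle=\frac1{\max\{q:\varphi(q)/2+h(q)\le n\}},\tag{1}$$

where $h(q)=0$ for prime $q$ and $h(q)=\omega(q)$ otherwise. This is known as the lonely rabbit problem [9, 10]. In our setting it covers interferers that are pure tones and delays that are multiples of the period. A general interferer spreads its power over many frequencies, and (1) cannot be averaged over them, because the best $k$ depends on the frequencies.

In this paper we prove that, for large $n$, general spectra are no worse than tones, and that the other delays do not help in the worst case. The main step shows that an interferer which spoils nearly the largest possible share of the multipliers $k$ must be close to a single rational tone. Our extremal example builds on Cusick's, but our proofs do not use (1).

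Section II relates the gap to the algorithm. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

## II. The Algorithm and the Gap

Let $s_0$ be the desired source and $s_1,\dots,s_n$ the interferers. They are real, wide-sense stationary, of zero mean and unit variance, and mutually uncorrelated at all lags. With $\mathbb T=\mathbb R/\mathbb Z$, write

$$\rho_j(\tau)=E\{s_j(k)s_j(k-\tau)\}=\int_{\mathbb T}\cos(2\pi\tau f)\,d\mu_j(f).$$

The spectrum $\mu_j$ may be any symmetric probability measure. Its atoms are called lines. A *tone* of frequency $f$ has autocorrelation $\cos2\pi\tau f$.

The whitened observations are $x(k)=Us(k)$ with $U$ orthogonal. Let $C_\tau$ be the symmetric part of $E\{x(k)x(k-\tau)^T\}$. The linear algorithm of [3] is

$$w(t+1)=\left[1+\alpha-\alpha\|w(t)\|^2+\beta C_\tau\right]w(t),\tag{2}$$

where $\alpha=\eta a$ and $\beta=2\eta b$ in the notation of that paper. The output is $z^Ts(k)$, with $z=U^Tw$. The following is a quantitative form of the ratio argument in [3].

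*Proposition 1:* Suppose that $0<\beta<\alpha\le1/4$, $\alpha\|z(0)\|^2\le1/2$ and $z_0(0)\ne0$. Then, for all $j$ and $t$,

$$\frac{z_j(t)}{z_0(t)}=\frac{z_j(0)}{z_0(0)}\,e^{-\theta\beta t(\rho_0(\tau)-\rho_j(\tau))}$$

for some $\theta=\theta(j,t)\in[2/3,2]$.

*Proof:* Put $v=\alpha\|z\|^2$. One step multiplies $z_j$ by $1+\alpha+\beta\rho_j(\tau)-v$. If $v\le1/2$, this factor lies in $[1/2,3/2-v]$, and the next value of $v$ is at most $v(3/2-v)^2\le1/2$. So all factors stay in $[1/2,3/2]$. Apply the mean value theorem to their logarithms. ∎

Hence, from a start with no zero component, $s_0$ is extracted exactly when the *gap*

$$g(\tau)=\rho_0(\tau)-\max_{1\le j\le n}\rho_j(\tau)$$

is positive. Reducing every interference ratio by a fixed factor then takes on the order of $1/(\beta g(\tau))$ iterations.

An interferer with the same spectrum as $s_0$ can never be beaten, so some restriction is needed.

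*Definition 1:* Let $H\subset\mathbb T$ be the group generated by the lines of $s_0$. An interferer is *admissible* if $\mu_j(H)=0$. The *guaranteed gap* is

$$\Gamma_n=\inf\ \sup_{\tau\ge1}g(\tau),$$

where the infimum is over all families of $n$ admissible interferers.

We call $s_0$ *periodic* if $\rho_0(T)=1$ for some integer $T\ge1$, and $T$ always denotes the least such integer. In that case $H$ is the set of harmonics $i/T$, and $\rho_0(\tau)<1$ unless $T\mid\tau$.

Put $\psi(x)=1-\cos2\pi x$, so that $8\langle x\rangle^2\le\psi(x)\le2\pi^2\langle x\rangle^2$. For a probability measure $\nu$ on $\mathbb T$, put

$$D_\nu(k)=\int\psi(kf)\,d\nu(f).$$

For periodic $s_0$, let $\nu_j$ be the image of $\mu_j$ under $f\mapsto Tf$. Admissibility means $\nu_j(\{0\})=0$, and

$$g(kT)=\min_jD_{\nu_j}(k).\tag{3}$$

## III. Analysis of the Gap

The *order* of a point of $\mathbb T$ is its order in that group, which for a rational point is its reduced denominator. We use the following classical facts, where $\gamma$ is Euler's constant.

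- **(F1)** $q/\varphi(q)\le(e^\gamma+o(1))\log\log q$, and $\prod_{p\le y}(1-1/p)\sim e^{-\gamma}/\log y$ [11].
- **(F2)** The fraction of the points of order $q$ that lie in an arc differs from the length of the arc by $O(2^{\omega(q)}/\varphi(q))=O(q^{-2/3})$. This follows from inclusion and exclusion.
- **(F3)** For any reals $x_1,\dots,x_L$ there is $1\le j\le n$ with $\langle jx_l\rangle\le(n+1)^{-1/L}$ for all $l$ (Dirichlet and Minkowski; see [12]).
- **(F4)** For $x>0$ and $h>q$, a reduced class modulo $q$ contains at most $2h/(\varphi(q)\log(h/q))$ primes in $(x,x+h]$ [13].

We also use the prime number theorem and the equidistribution of the multiples of an irrational number.

### A. Existence of a delay

*Theorem 1:* Suppose that $\mu_0$ is the sum of finitely many lines and an absolutely continuous measure, either of which may be absent. If $s_0$ is periodic, then $g(T)>0$ for every finite admissible family. Otherwise there is a finite family of admissible tones for which $g(\tau)\le0$ for all $\tau\ge1$.

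*Proof:* The first claim follows from (3).

Suppose that the absolutely continuous part has mass $c>0$. Its cosine coefficients at $\tau\ge1$ are less than $c$ and tend to zero. Thus $\sup_{\tau\ge1}\rho_0(\tau)<1$. Since $H$ is countable, some $\theta$ has no nonzero multiple in $H$. Take the tones $\theta,2\theta,\dots,n\theta$. By (F3), $\max_j\rho_j(\tau)\ge\cos(2\pi/(n+1))$ for every $\tau$, which suffices when $n$ is large.

In the remaining case $\mu_0$ consists of finitely many lines. One of them has an irrational frequency $\xi$, with mass $c>0$, say. The preimage $\tilde H\subset\mathbb R$ of $H$ is a free abelian group of finite rank, in which $1$ and $\xi$ are independent. They remain independent in $\tilde H/p\tilde H$ for every large prime $p$. Fix such a prime with $p>\pi^2/(4c)$. The tones

$$(a\xi+b)/p,\qquad (a,b)\in\mathbb Z^2\setminus\{0\},\quad |a|,|b|<\sqrt p,$$

are then admissible.

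Given $\tau$, write $\tau\xi=m+y$ with $m\in\mathbb Z$ and $|y|\le1/2$. By the pigeonhole principle, one of these pairs satisfies $p\mid am+b\tau$. For the corresponding tone,

$$1-\rho_j(\tau)=\psi(ay/p)\le2\pi^2y^2/p\le8cy^2\le1-\rho_0(\tau).\qquad∎$$

### B. A lower bound for arbitrary spectra

Define

$$W=\max\{q:\varphi(q)/2+\omega(q)\le n\},\qquad\delta=\psi(1/W),\qquad\Lambda=\frac W{2n}.$$

Throughout this subsection, $n$ exceeds a sufficiently large absolute constant.

*Lemma 1:* We have $W\sim2e^\gamma n\log\log n$. There is $\kappa=1+o(1)$ such that, for all $q\le n^2$,

$$q/\varphi(q)\le\kappa\Lambda,\qquad\text{and}\qquad q/\varphi(q)\le\kappa\Lambda/2\ \text{ if $q$ is odd}.$$

Every fixed prime divides $W$ once $n$ is large enough.

*Proof:* The upper bound on $W$ follows from $\varphi(W)\le2n$ and (F1). For the lower bound, let $Q$ be the product of the primes up to $\frac12\log n$, so that $Q=n^{1/2+o(1)}$. Every multiple $q$ of $Q$ satisfies

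$$\varphi(q)\le q\,\varphi(Q)/Q=(e^{-\gamma}+o(1))\,q/\log\log n.$$

Since $\omega(q)=O(\log q)$, the asymptotic formula follows.

Now (F1) gives $q/\varphi(q)\le\kappa\Lambda$ for all $q\le2n^2$. For odd $q$, apply this to $2q$. Finally, if a fixed prime $p$ does not divide $W$, then $pW/\varphi(pW)\ge\Lambda p/(p-1)$, which is impossible for large $n$. ∎

In particular, (1) equals $1/W$ for large $n$. (The leading constant obtained here differs from the one quoted in [10, Sec. 10.5].)

Choose integers $R\ge n^2$ and $M\ge1$. Let $u$ be uniform on the integers in $[1,MR!]$ that are coprime to $R!$. If $f$ has order $q\le R$, then $uf$ is uniform on the points of order $q$. Put $Y_f=W\langle uf\rangle$.

*Definition 2:* A point $f\ne0$ is *regular* if its order is at most $n^2$, or if $P(Y_f\le3)\le1/(2n)$.

Since $6/W=o(1/n)$, (F2) shows that every nonzero point of order at most $R$ is regular. For fixed $R$, equidistribution shows that each irrational point is regular for all large $M$.

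*Lemma 2:* If $\nu$ is carried by regular points, then $P(D_\nu(u)<2\delta)\le8/n$.

*Proof:* For a regular point of order $q\le n^2$,

$$P(Y_f\le3)\le\frac{6q}{W\varphi(q)}\le\frac{3\kappa}n\le\frac4n.$$

The last bound also holds for the other regular points. As $\psi(3/W)\ge4\delta$, the inequality $D_\nu(u)<2\delta$ forces $\nu\{f:Y_f\le3\}\ge1/2$. Markov's inequality completes the proof. ∎

The next lemma is the main step.

*Lemma 3:* Let $\nu$ be carried by regular points, and let $A=\{D_\nu(u)<\delta\}$. If $P(A)\ge0.995/n$, then there is a point $f$ of even order $q$ such that

$$W<q<1.1W,\qquad\nu(\{f,-f\})>0.9.$$

*Proof:* Put $m(f)=E\{\psi(uf)\mid A\}/\delta$. By the definition of $A$,

$$\int m\,d\nu<1.\tag{4}$$

For large $n$ we have $\kappa\le1.005$ and

$$m(f)\ge0.9999\,E\{\min(Y_f,3)^2\mid A\}.\tag{5}$$

*Step 1: lower bounds for $m$.* If $f$ is regular of order greater than $n^2$, possibly infinite, then $P(Y_f\le3\mid A)<0.51$. Hence $m(f)>4$.

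Now let $f$ have order $2\le q\le n^2$. Put $\ell=W/q$ and $c=0.99$. The values of $Y_f$ are of the form $r\ell$, with $r\ge1$ coprime to $q$. Each has probability at most $2/\varphi(q)\le\kappa\ell/n$. Conditionally on $A$, each therefore has probability at most $\ell/c$, and at most $\ell/(2c)$ if $q$ is odd.

If $q$ is odd, then $Y_f$ given $A$ stochastically dominates the uniform law on $[0,2c]$. The expectation in (5) is at least $4c^2/3>1.3$.

If $q$ is even, only the values $\ell,3\ell,5\ell,\dots$ occur. For $\ell\ge c$, the expectation is at least $\min(\ell,3)^2$. For $\ell<c$, put $x=c/\ell>1$. Then $Y_f$ given $A$ dominates $(2\lceil xV\rceil-1)\ell$, where $V$ is uniform on $(0,1)$. This variable is at most $3$, and its second moment is

$$c^2\,\frac{I(x)}{x^3},\qquad I(x)=\int_0^x(2\lceil v\rceil-1)^2\,dv.$$

The function $I$ is linear between consecutive integers, with $I(i)=(4i^3-i)/3$ and $I(1.05)=1.45$. By the convexity of $x^3$, it suffices to compare values at these points. We obtain $I(x)\ge x^3$ for $x\ge1$, and $I(x)\ge1.25x^3$ for $x\ge1.05$.

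Altogether, $m(f)\ge0.98$ for every regular $f$. Moreover, every member of

$$G=\{f\text{ regular}:m(f)<1.2\}$$

has even order $q$ with $0.94<W/q<1.1$. From (4) we get $1>0.98\,\nu(G)+1.2(1-\nu(G))$, so $\nu(G)>10/11$.

*Step 2: $G$ is a single pair.* For $f\in G$, let $B_f=\{\langle uf\rangle=1/q\}$. This event consists of two opposite classes modulo $q$, and

$$P(B_f)=2/\varphi(q)\le1.11/n.$$

We have $Y_f>0.94$ on $B_f$ and $Y_f>2.82$ off $B_f$. So (5) and $m(f)<1.2$ give $P(B_f\mid A)>0.95$. If $f,f'\in G$ have orders $q,q'$, it follows that

$$P(B_f\cap B_{f'})\ge\frac{0.9\times0.995}n>\max\left\{\frac1{\varphi(q)},\frac1{\varphi(q')}\right\}.\tag{6}$$

Let $Q$ be the least common multiple of $q$ and $q'$. If $\gcd(q,q')=2$, the left side of (6) is at most $4/\varphi(Q)=4/(\varphi(q)\varphi(q'))$. This contradicts (6) for large $n$.

Thus $\gcd(q,q')>2$. Each class in $B_f$ is then compatible with at most one class in $B_{f'}$, so the left side of (6) is at most $2/\varphi(Q)$. Hence $\varphi(Q)<2\varphi(q)$ and $\varphi(Q)<2\varphi(q')$. A proper multiple of an even number has at least twice its totient, so $Q=q=q'$. For $u\in B_f\cap B_{f'}$ we have $uf'=\pm uf$, and therefore $f'=\pm f$.

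Finally, (4) now forces $m(f)<1$. Since $m(f)\ge\psi(1/q)/\delta$, we obtain $q>W$. Also $q<W/0.94<1.1W$. ∎

A union bound over $u$ alone would miss the term $\omega(q)$ in the definition of $W$. We recover that term by occasionally multiplying $u$ by a prime.

*Theorem 2:* There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $\nu_1,\dots,\nu_n$ are probability measures on $\mathbb T$ with no atom at $0$, then

$$\sup_{k\ge1}\ \min_j\int(1-\cos2\pi kf)\,d\nu_j(f)\ \ge\ 1-\cos\frac{2\pi}W.$$

*Proof:* Let $\mathcal P$ be the set of primes up to $0.6W$. By Lemma 1, $|\mathcal P|=o(n)$. Call $f$ *good* if it is regular and $pf$ is regular or zero for every $p\in\mathcal P$.

Fix $\varepsilon>0$. Choose $R$ so that the rational points of order greater than $R$ have mass at most $\varepsilon/2$ under each $\nu_j$. Then choose $M$, by dominated convergence, so that the irrational points that are not good have mass at most $\varepsilon/2$. Conditioning $\nu_j$ on the good points gives a measure $\tilde\nu_j$ with $D_{\nu_j}\ge(1-\varepsilon)D_{\tilde\nu_j}$. Since $\varepsilon$ is arbitrary, it suffices to assume that every $\nu_j$ is carried by good points and to find $k$ with $D_{\nu_j}(k)\ge\delta$ for all $j$.

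Say that $j$ *blocks* $p\in\mathcal P$ if $\nu_j$ gives mass greater than $1/2$ to the points of order $p$. An index blocks at most one prime. Let $S$ be the set of blocked primes, and put $N=n-|S|$. Then $N\ge n/2$, and at most $N$ indices block no prime.

Independently of $u$, let $d$ equal each prime of $\mathcal P\setminus S$ with probability $2/n$, and let $d=1$ otherwise. Put

$$k=du,\qquad P_j=P(D_{\nu_j}(k)<\delta).$$

*Case 1: $j$ blocks a prime $p$.* Then $p\nmid k$, so

$$D_{\nu_j}(k)\ge\tfrac12\psi(1/p)\ge\tfrac12\psi(1/(0.6W))>\delta.$$

Thus $P_j=0$.

*Case 2: $j$ blocks no prime, and $P(D_{\nu_j}(u)<\delta)<0.995/n$.* For $p\in\mathcal P$, the image of $\nu_j$ under $f\mapsto pf$ has mass at least $1/2$ away from $0$. Let $\nu'$ be this image conditioned on the nonzero points. It is carried by regular points, and $D_{\nu_j}(pu)\ge\frac12D_{\nu'}(u)$. By Lemma 2,

$$P_j\le\frac{0.995}n+\frac{2|\mathcal P|}n\cdot\frac8n<\frac1n\le\frac1N.$$

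*Case 3: all other $j$.* Take $f$ and $q$ from Lemma 3. Since $0.9\,\psi(2/q)>\delta$, failure requires $\langle kf\rangle<2/q$.

If $d$ is a prime factor of $q$, then $kf$ has order $q/d\ge2$. So $\langle kf\rangle\ge d/q\ge2/q$, and failure is impossible. For every other value of $d$, the point $kf$ is uniform among those of order $q$, and failure has probability at most $2/\varphi(q)$.

As $q$ is even and $q<1.1W$, all its prime factors lie in $\mathcal P$. Let $r=O(\log n)$ be the number of them outside $S$. Since $q>W$, the definition of $W$ gives

$$\varphi(q)/2>n-\omega(q)\ge N-r>0.$$

Using $N\ge n/2$, we conclude that

$$P_j\le\left(1-\frac{2r}n\right)\frac2{\varphi(q)}<\frac{1-r/N}{N-r}=\frac1N.$$

At most $N$ indices fall under Cases 2 and 3. Hence $\sum_jP_j<1$, and a suitable $k$ exists. ∎

### C. The exact value

*Theorem 3:* Let $s_0$ be periodic. For all $n$ beyond a threshold depending on $s_0$,

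$$\Gamma_n=1-\cos\frac{2\pi}W\sim\frac{\pi^2e^{-2\gamma}}{2(n\log\log n)^2},$$

and the infimum defining $\Gamma_n$ is attained by tones.

*Proof:* Theorem 2 and (3) give $\Gamma_n\ge\delta$, and Lemma 1 gives the asymptotic formula. It remains to construct tones with $g(\tau)\le\delta$ for all $\tau$.

Choose $0<c<1/2$ such that $\rho_0(\tau)\le\cos2\pi c$ whenever $T\nmid\tau$. By (F2), there is $d_0$ such that, for $d>d_0$, at least a fraction $c$ of the points of order $d$ satisfy $\langle x\rangle\le c$. Fix a prime $p_0>\max(d_0,T)$. By Lemma 1, we may assume that $W$ is divisible by $p_0$ and by every prime factor of $T$.

Take the following tones.

1. For each prime $p\mid W$, take $f_p=1/p^{e+1}$, where $p^e$ is the largest power of $p$ dividing $T$.
2. For each $1\le a<W/2$ coprime to $W$, take $f'_a=(a+Wm_a)/(WT)$. The $m_a$ are independent and uniform on $\{0,\dots,T-1\}$.

The point $Tf_p$ has order $p$, and $Tf'_a=a/W$, so all these tones are admissible. There are $\omega(W)+\varphi(W)/2\le n$ of them. Adding further admissible tones cannot increase the gap.

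Let $\tau=kT$. If a prime $p$ divides both $k$ and $W$, then $\tau f_p=0$ in $\mathbb T$, and $g(\tau)=0$. Otherwise $ak\equiv\pm1\pmod W$ for some $a$, and $g(\tau)\le\delta$. This part is Cusick's construction [7, 9].

Now let $T\nmid\tau$, and let $d$ be the order of $\tau/(WT)$. If $d\le d_0$, then $WT\mid d\tau$ implies $p_0\mid\tau$. The tone $f_{p_0}=1/p_0$ then gives $g(\tau)\le0$.

Suppose that $d>d_0$. As $a$ and $m$ vary, the numbers $\pm(a+Wm)$ run exactly once through the units modulo $WT$. Consequently

$$\sum_aP(\langle\tau f'_a\rangle\le c)\ge c\,\varphi(W)/2.$$

By independence, the probability that none of these events occurs is at most $e^{-c\varphi(W)/2}$. Only the class of $\tau$ modulo $WT$ matters, and $WTe^{-c\varphi(W)/2}<1$ for large $n$. So some choice of the $m_a$ gives $g(\tau)\le0$ for all such $\tau$ at once. ∎

### D. Short delays

The multipliers used in Theorem 2 can be very large. We now show that short delays, chosen without knowing the interfering spectra, lose only a constant factor in the worst case.

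*Lemma 4:* Let $0<\varepsilon\le1/100$, $X\ge\varepsilon^{-4}$ and $\langle f\rangle\ge1/X$. The fraction of the primes $p\in(X,2X]$ with $\langle pf\rangle\le\varepsilon$ is $O(\varepsilon\log\log(1/\varepsilon))$, with an absolute constant.

*Proof:* By Dirichlet's theorem, $f=a/q+\zeta$ with $\gcd(a,q)=1$, $q\le\sqrt X$ and $|\zeta|\le1/(q\sqrt X)$. Put $h=\varepsilon q\sqrt X$. Then $h<X$, $h|\zeta|\le\varepsilon$ and $h/q\ge X^{1/4}$.

Let $F(x)$ be the fraction of the points $y$ of order $q$ with $\langle y+\zeta x\rangle\le2\varepsilon$. If a prime $p>X$ lies in $(x,x+h]$ and $\langle pf\rangle\le\varepsilon$, then $y=pa/q$ is such a point. Apply (F4) and integrate over $x\in[X-h,2X]$. The number of primes in question is at most

$$\frac8{\log X}\int_0^{2X}F(x)\,dx.$$

It therefore suffices to bound the mean of $F$ on $[0,2X]$ by $O(\varepsilon\log\log(1/\varepsilon))$.

For $q>\varepsilon^{-2}$, (F2) gives $F=O(\varepsilon)$. For smaller $q$, we show that the mean is at most $8\varepsilon q/\varphi(q)$, which is enough by (F1).

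If $q\ge1/(4\varepsilon)$, then $F\le(4\varepsilon q+1)/\varphi(q)\le8\varepsilon q/\varphi(q)$.

If $q<1/(4\varepsilon)$, then $F\le1/\varphi(q)$, and $F(x)\ne0$ requires $\langle q\zeta x\rangle\le2\varepsilon q$. Unless $F$ vanishes on $[0,2X]$, we have $2Xq|\zeta|\ge1/2$. For $q=1$ this follows from $\langle f\rangle\ge1/X$. For $q\ge2$ it follows because $F(x)\ne0$ implies $|\zeta x|\ge1/q-2\varepsilon>1/(2q)$. Thus $q\zeta x$ traverses an interval of length at least $1/2$ starting at $0$. The condition $\langle q\zeta x\rangle\le2\varepsilon q$ then holds on at most a fraction $8\varepsilon q$ of $[0,2X]$. ∎

*Theorem 4:* There are absolute constants $c>0$ and $n_1$ such that the following holds for $n\ge n_1$. Let $s_0$ have period $T$. Suppose that each interferer has at least half of its power at frequencies with $\langle Tf\rangle\ge\Delta>0$. If $X\ge\max(n^5,1/\Delta)$, then

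$$g(pT)\ge\frac c{(n\log\log n)^2}$$

for at least nine tenths of the primes $p\in(X,2X]$.

*Proof:* Put $\varepsilon=c_1/(n\log\log n)$, with $c_1>0$ a small absolute constant. For large $n$, $X\ge\varepsilon^{-4}$. If $D_{\nu_j}(p)<\psi(\varepsilon)/4$, then

$$\nu_j\{f:\langle f\rangle\ge\Delta,\ \langle pf\rangle\le\varepsilon\}\ge1/4.$$

By Lemma 4 and Markov's inequality, this happens for a fraction $O(c_1/n)$ of the primes. Sum over $j$, and use (3) and $\psi(\varepsilon)/4\ge2\varepsilon^2$. ∎

### E. Several delays

As in [5], one may replace $C_\tau$ in (2) by the mean of $C_{\tau_1},\dots,C_{\tau_L}$. Proposition 1 remains valid with each $\rho_j$ replaced by its mean over these delays. Let $\Gamma_{n,L}$ be the resulting guaranteed gap, with the supremum taken over all $L$-tuples of delays.

*Theorem 5:* There is an absolute constant $c>0$ such that, for every periodic $s_0$, all $n\ge1$ and all $L\ge2$,

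$$c\,n^{-2/L}\le\Gamma_{n,L}\le2\pi^2n^{-2/L}.$$

*Proof:* For the upper bound, take the tones $\theta,\dots,n\theta$ with $\theta$ irrational, and apply (F3) to $x_l=\theta\tau_l$.

For the lower bound, fix $\lambda\ge1$ and $r\in\{2,3\}$. Draw $(k_1,\dots,k_r)$ uniformly from the integer vectors in $[1,MR!]^r$ with $\gcd(k_1,\dots,k_r,R!)=1$.

If $f$ has order $2\le q\le R$, then $(k_1f,\dots,k_rf)$ is uniform on the points of order $q$ in $\mathbb T^r$. There are $q^r\prod_{p\mid q}(1-p^{-r})\ge q^r/2$ of these. Hence

$$E\,e^{-\lambda\sum_l\psi(k_lf)}\le2q^{-r}\sum_{v\in\mathbb Z^r\setminus\{0\}}e^{-8\lambda\|v\|^2/q^2}=O(\lambda^{-r/2}).$$

Here we used $\sum_{v\ne0}e^{-t\|v\|^2}=O(t^{-r/2})$, which holds for all $t>0$.

For irrational $f$, the vector becomes uniform on $\mathbb T^r$ as $M\to\infty$. The expectation then tends to a limit of at most $(\pi/(8\lambda))^{r/2}$.

Choose $R$ so that the rational points of order greater than $R$ have mass at most $\lambda^{-3/2}$ under each $\nu_j$, and then choose $M$ large. Jensen's inequality and dominated convergence give

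$$E\,e^{-\lambda\sum_{l\le r}D_{\nu_j}(k_l)}\le(C/\lambda)^{r/2}$$

for all $j$, with an absolute constant $C\ge1$.

Split the $L$ indices into blocks of size two or three, and draw the blocks independently. Then

$$P\left(\frac1L\sum_{l=1}^LD_{\nu_j}(k_l)\le\frac1\lambda\right)\le e^L(C/\lambda)^{L/2}.$$

For $\lambda=2e^2Cn^{2/L}$, the right side is less than $1/n$. So some choice of the delays $\tau_l=k_lT$ has gap at least $1/\lambda$. ∎

Thus a second delay raises the guaranteed gap to order $1/n$, and order $\log n$ delays are necessary and sufficient for a gap bounded below independently of $n$.

## IV. Examples

The following examples are computed directly from the autocorrelations.

*A hidden sinusoid.* Let $s_0$ be a tone of irrational frequency $\xi$. Take the admissible tones $\xi/2$, $(\xi+1)/2$ and $1/2$. At even delays the third has autocorrelation $1$. At odd delays one of the first two has autocorrelation $|\cos\pi\xi\tau|\ge\cos2\pi\xi\tau$. So three interferers already leave no delay with a positive gap.

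*One delay against two.* Let $\rho_0(\tau)=(-1)^\tau$ and $n=7$, for which $W=30$. Take the tones

$$\frac1{60},\ \frac7{60},\ \frac{11}{60},\ \frac{13}{60},\ \frac14,\ \frac16,\ \frac1{10}.$$

The gap is nonpositive at odd delays. At $\tau=2k$ it is zero if $\gcd(k,30)>1$, and equals $1-\cos(\pi/15)\approx0.0219$ otherwise. Averaging the delays $2$ and $14$ gives the gap

$$1-\tfrac12\left(\cos\frac\pi{15}+\cos\frac{7\pi}{15}\right)\approx0.459,$$

about 21 times that of the best single delay.

*Tones are not always worst.* For $n=1$, (1) shows that every admissible tone allows $\sup_kg(kT)\ge3/2$. White noise gives $g(kT)=1$ for all $k\ge1$. So the extension of (1) to measures fails without a restriction on $n$.

## V. Conclusion

We have examined the assumption that the desired source is the most autocorrelated one at some delay. For spectra made of finitely many lines and a density, it holds against every finite admissible family exactly when the source is periodic. For a periodic source and large $n$, the guaranteed gap is $1-\cos(2\pi/W)$. In the range of Proposition 1, algorithm (2) with its best delay therefore needs on the order of $(n\log\log n)^2/\beta$ iterations per fixed reduction of the interference in the worst case. With two averaged delays, this falls to order $n/\beta$.

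We have not computed the thresholds on $n$, and we have not treated autocorrelations estimated from a finite record.
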